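# The Minimax Regret of the Multi-armed Bandit Problem with Known Trend or Known Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits in which the reward of an arm depends on how often it has been played, with regret measured against the best sequence of $T$ plays. For every known trend, monotone or not, we determine the minimax regret up to a factor polynomial in $\log T$ and the number of arms. It is given by one formula: the cost of an allocation plus the value of the information that this allocation leaves uncollected. The formula also holds when each reward curve is only known to lie in a symmetric convex class, and one index algorithm attains it. For every convex class containing the constant curves, we characterize when sublinear regret is possible. As an application we classify analytic trends with two arms. The possible regret exponents are exactly $\frac13,\frac25,\frac37,\dots,\frac12,\dots,\frac47,\frac35,\frac23$.

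## I. Introduction

In the classical Multi-Armed Bandit (MAB) problem, a player repeatedly selects one of $K$ arms whose reward distributions are unknown and never change. In a *rested* bandit, the mean of an arm changes each time it is played. A listener tires of a song, for instance, and a user grows accustomed to an interface.

Bouneffouf and Féraud [1] modelled these situations by giving the $s$-th play of arm $i$ the mean $\mu_iD(s)$, with $D$ known and $\mu_i$ unknown. They asked whether an algorithm can profit from knowing $D$. A full answer should say, for each trend, what the smallest achievable regret is and how to achieve it.

The analysis in [1] uses the greedy policy as its benchmark, and this policy need not be optimal. With two arms of mean 1, three plays and $D=(0.5,0.4,1)$, it earns $1.4$, while staying on one arm earns $1.9$. The true optimum solves a non-concave knapsack problem. Since a play cannot be taken back, exploration may put every good solution out of reach.

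We prove three results.

1. **A formula for the minimax regret (Theorem 1).** It holds for arbitrary trends, which may differ between arms. It also holds for every symmetric convex class of curves, which covers linear models with an intercept and smoothness or kernel balls. The upper and lower bounds differ by a polynomial in $K$ and $\log T$. The formula therefore determines the exponent of $T$ for each fixed $K$, though not the sharp dependence on $K$.
2. **A characterization of learnability (Theorem 2).** For convex classes containing the constants, sublinear regret is possible exactly when the player cannot face a costly *deadlock*, in which each arm is harmful under some plausible instance.
3. **A classification of trends (Theorem 3).** A known forgetting curve has regret $\tilde\Theta(T^{1/3})$, below the $\sqrt T$ of the stationary problem. A known sigmoid has regret $\tilde\Theta(T^{2/3})$. With two arms, we find the exponent of every positive analytic trend.

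Section II discusses earlier work. Section III gives the setting, the algorithm, and Theorems 1 and 2 with their proofs. Section IV computes the regret of particular reward functions, and Section V concludes.

## II. RELATED WORK

Regret against the best sequence of plays was studied in [2] for improving and for decaying arms. Most later work keeps one of these two assumptions. With decaying arms the greedy benchmark is optimal, and regret $\tilde O(\sqrt{KT})$ is achievable without knowing the curves [3], [4].

With rising arms a single arm is optimal. The authors of [5], [6] show that rising concave curves can force linear regret, and obtain upper and lower bounds of order $T^{2/3}$ under further conditions. For rising affine curves, [7] proves the rate $\tilde\Theta(K^{3/5}T^{4/5})$ and notes that slopes of both signs can be treated similarly. Single-peaked curves are considered in [8], with asymptotic guarantees.

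Berthet and Perchet [9] minimize a convex function of the proportions of plays, a framework that includes smooth decreasing trends. Their bounds correspond to regret $\tilde O(\sqrt T)$ in general, and to polylogarithmic regret when the optimum is strongly curved and interior or is a nondegenerate vertex. Our rate $T^{1/3}$ comes from the transition between these last two cases. General complexity measures such as [10] concern repeated interaction with a fixed environment, and do not directly apply to a single irreversible trajectory. We know of no published characterization of the minimax regret for arbitrary trends.

Several of our tools come from elsewhere. Sampling by value of information is the idea of the knowledge gradient [11]. Sampling the arm that contributes most to the uncertainty between two candidate solutions appears in [12]. Ending exploration when its cost exceeds its benefit is used for rested model selection in [13]. Our linear estimators follow Donoho [14], our tests between convex hypotheses follow [15], and stabilizing an optimizer by a random perturbation is as in [16]. The lower bound changes one arm at a time, as in [17].

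The main new step is in Lemmas 3 and 4. The arm with the *largest* residual value of information can be played without overshooting one fixed good allocation, although the player does not know that allocation.

## III. PROBLEM STATEMENT

There are $K\ge2$ arms and a known horizon $T\ge2$. Arm $i$ carries variables $r_i(1),\dots,r_i(T)\in[0,1]$ with unknown means $f_i(s)$. All these variables are independent. The $s$-th play of arm $i$ reveals $r_i(s)$ and pays $D_i(s)r_i(s)$, where $D_i(s)\in[0,1]$ is known. We call $f=(f_1,\dots,f_K)$ an instance.

An *allocation* is a vector $m$ of $K$ nonnegative integers with sum $|m|=T$. Inequalities between vectors are coordinatewise. For any real curves $f$, put
$$G_i(a)=\sum_{s\le a}D_i(s)f_i(s),\qquad v_f(m)=\sum_iG_i(m_i),$$
$$V(f)=\max_mv_f(m),\qquad \Delta_f(m)=V(f)-v_f(m).$$

Let $N$ be the final vector of counts of a possibly randomized policy. The event $\{N_i\ge s\}$ is independent of $r_i(s)$, so the expected gain is $E[v_f(N)]$. The best policy that knows $f$ therefore earns $V(f)$.

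**Definition 1.** The expected regret is $E[\Delta_f(N)]$. The minimax regret $R^*$ is the infimum over policies of its supremum over the reward distributions allowed by the model.

**Definition 2.** We consider two models.

- *Known trend (A).* The $D_i$ are arbitrary, and $f_i\equiv\mu_i\in[0,1]$. With a common trend this is the model of [1].
- *Known shape (B).* Here $D_i\equiv1$ and $f_i\in\frac12+\mathcal G_i$. The set $\mathcal G_i\subset[-\frac12,\frac12]^T$ is known, compact and convex, and $\mathcal G_i=-\mathcal G_i$.

Let $H_i(f,n)$ be the following set of changes to arm $i$, which $n$ plays cannot reliably detect. In model A it consists of the constant curves $h$ with
$$|h|\le\sigma(\mu_i,n):=\sqrt{\frac{\mu_i}{n+1}}+\frac1{n+1}.$$
In model B it is $\{h\in\mathcal G_i:\sum_{s\le n}h(s)^2\le1\}$. We write $f+he_i$ for $f$ with $h$ added to its $i$-th curve.

**Definition 3.** The *residual value of information* of arm $i$ after $n$ plays, at scale $\lambda>0$, is
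$$J_i^\lambda(f,n)=\max_{h\in H_i(f,n)}\big[V(f+\lambda he_i)+V(f-\lambda he_i)-2V(f)\big].$$
The complexities of an instance and of the model are
$$\Gamma_\lambda(f)=\min_m\Big[\Delta_f(m)+\max_iJ_i^\lambda(f,m_i)\Big],\qquad \Gamma=\sup_f\Gamma_1(f).$$

This definition involves no policies and no order of play. The allocation $m$ is chosen with knowledge of $f$.

### A. The Residual Value of Information Algorithm

After $n$ plays of arm $i$, the algorithm has an estimate $\hat G_{i,n}$ of $G_i$. It also has an error bound $\hat\rho_{i,n}(a,b)=\hat\rho_{i,n}(b,a)\ge0$ for each increment $G_i(b)-G_i(a)$. Both are constructed in Lemma 2.

**Algorithm 1 (RVI).** Start with counts $n=0$ and $W_*=\infty$. While $|n|<T$:

1. Set $\hat v(m)=\sum_i\hat G_{i,n_i}(m_i)$ and $\hat\Delta=\max\hat v-\hat v$. These are defined on all allocations, including those no longer reachable.
2. Compute the indices
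$$I_i=\max_{m,m'}\big[4K\hat\rho_{i,n_i}(m_i,m_i')-\hat\Delta(m)-\hat\Delta(m')\big].$$
 Let $j$ be an arm of largest index, and let $W=I_j$.
3. If $W<W_*$, store $W_*=W$ and $\hat\Delta_*=\hat\Delta$.
4. If some allocation $m\ge n+e_j$ has $\hat\Delta_*(m)\le W_*$, play $j$ once. Otherwise *commit*: complete an allocation $m\ge n$ that minimizes $\hat\Delta_*$, and stop.

The indices depend on $\hat\Delta$ only through the numbers $\min\{\hat\Delta(m):m_i=a\}$. Given the estimates, dynamic programming carries out one round in $O(KT^2)$ operations. The algorithm does not need to know $\Gamma$.

Put $\ell=\log(2KT^4)$ and $q=\log(16K)$. In model A let $\kappa=2$ and $z=6\ell$. In model B let $\kappa=1$ and $z=2\sqrt\ell$. Set $\Lambda=8Kz$.

**Theorem 1.** *In both models,*
$$\frac{\Gamma}{23K(8q)^\kappa}-1\ \le\ R^*\ \le\ 8\Lambda^\kappa\,\Gamma+1.$$
*RVI attains the upper bound. On each instance $f$, it satisfies $\Delta_f(N)\le8\Gamma_\Lambda(f)$ with probability at least $1-1/T$.*

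### B. Proof of Theorem 1

Lemmas 1–4 give the upper bound, and Lemmas 5 and 6 give the lower bound. We use two standard facts.

**Fact 1** (Hoeffding [18]). Let $X_1,\dots,X_n\in[0,1]$ be independent. For $u\in\mathbb R^n$ and $t>0$,
$$\Pr\big(\langle u,X-EX\rangle>t\|u\|_2\big)\le e^{-2t^2}.$$
If all the means equal $\mu$, the sample mean satisfies $\Pr(|\sqrt{\bar X}-\sqrt\mu|>t)\le2e^{-nt^2}$. This is the relative entropy form of the inequality, combined with $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$.

**Fact 2** (Minimax theorem [19]). Let $\mathcal G$ be compact and convex. If $\varphi(g,u)$ is continuous, concave in $g\in\mathcal G$ and convex in $u\in\mathbb R^n$, then $\sup_g\inf_u\varphi=\inf_u\sup_g\varphi$.

For a fixed instance $f$, define
$$\rho_{i,n}(a,b)=\max_{h\in H_i(f,n)}\Big|\sum_{s\le b}D_i(s)h(s)-\sum_{s\le a}D_i(s)h(s)\Big|.$$
Writing out the two maxima $V(f\pm\lambda he_i)$ gives
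$$J_i^\lambda(f,n)=\max_{m,m'}\big[\lambda\rho_{i,n}(m_i,m_i')-\Delta_f(m)-\Delta_f(m')\big].\tag{1}$$
Thus $J_i^\lambda(f,n)$ is nonnegative and nonincreasing in $n$.

**Lemma 1** (Scaling). *For $L\ge1$, let $f^{(L)}=f/L^2$ in model A and $f^{(L)}=\frac12+(f-\frac12)/L$ in model B. Then $f^{(L)}$ is an instance, and $\Gamma_{L\lambda}(f)\le L^\kappa\Gamma_\lambda(f^{(L)})$.*

*Proof.* In both models $\Delta_f=L^\kappa\Delta_{f^{(L)}}$. In model A we have $L\sigma(\mu,n)\le L^2\sigma(\mu/L^2,n)$. In model B, $\rho$ does not depend on $f$, and $\mathcal G_i/L\subset\mathcal G_i$. The claim follows from (1). ∎

**Lemma 2** (Estimation). *The estimates can be chosen so that, on an event $\mathcal E$ of probability at least $1-1/T$, for all $i,n,a,b$,*
$$\big|\hat G_{i,n}(b)-\hat G_{i,n}(a)-G_i(b)+G_i(a)\big|\le\hat\rho_{i,n}(a,b)\le z\rho_{i,n}(a,b).$$

*Proof. Model A.* Let $F_i(a)=\sum_{s\le a}D_i(s)$. For $n\ge1$, let $\bar r$ be the sample mean, $t=\sqrt{\ell/n}$ and $w=t(2\sqrt{\bar r}+t)$. For $n=0$, let $\bar r=0$ and $w=1\le\sigma(\mu_i,0)$. Set
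$$\hat G_{i,n}=\bar rF_i,\qquad \hat\rho_{i,n}(a,b)=w|F_i(b)-F_i(a)|.$$
For $n\ge1$, Fact 1 gives $|\sqrt{\bar r}-\sqrt{\mu_i}|\le t$ except with probability $2e^{-\ell}$. In that case
$$|\bar r-\mu_i|\le w\le t(2\sqrt{\mu_i}+3t)\le6\ell\,\sigma(\mu_i,n).$$

*Model B.* Fix $i$, $n$ and $a<b$. Let $c(g)=\sum_{a<s\le b}g(s)$, and let $Pg$ be the first $n$ coordinates of $g$. The quantity $\inf_u[\|u\|_2-\langle u,Pg\rangle]$ is $0$ if $\|Pg\|_2\le1$, and is $-\infty$ otherwise. By Fact 2 and symmetry,
$$\rho_{i,n}(a,b)=\min_u\Big[\|u\|_2+\max_{g\in\mathcal G_i}|c(g)-\langle u,Pg\rangle|\Big].$$
The minimum is attained because the bracket is continuous and at least $\|u\|_2$. For a minimizer $u$, put
$$Y(a,b)=\frac{b-a}2+\sum_{s\le n}u_s\Big(r_i(s)-\frac12\Big).$$
By Fact 1, $Y(a,b)$ is within $\sqrt\ell\,\rho_{i,n}(a,b)$ of $G_i(b)-G_i(a)$, except with probability $2e^{-\ell}$.

Choose $\hat G_{i,n}$ so that all its increments are within these same distances of the $Y(a,b)$. This is a system of linear inequalities, and $G_i$ solves it when none of the bounds fails. If there is no solution, choose $\hat G_{i,n}=0$. Set $\hat\rho=2\sqrt\ell\,\rho$.

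In either model there are at most $KT^3$ failure events, and $2KT^3e^{-\ell}=1/T$. ∎

**Lemma 3** (The largest index is reliable). *On $\mathcal E$, in every round and for every allocation $m$,*
$$\Delta_f(m)\le\tfrac54\hat\Delta(m)+\tfrac12W,\qquad \hat\Delta(m)\le\tfrac43\Delta_f(m)+\tfrac13W.\tag{2}$$
*Moreover, the selected arm $j$ satisfies $J_j^\Lambda(f,n_j)\ge W$.*

*Proof.* Let $\hat m$ maximize $\hat v$. Every index is at most $W$, so for all $i$ and $m$,
$$4K\hat\rho_{i,n_i}(m_i,\hat m_i)\le W+\hat\Delta(m).$$
Summing over $i$ and applying Lemma 2 gives
$$\big|\Delta_f(m)-\Delta_f(\hat m)-\hat\Delta(m)\big|\le\tfrac14\big(W+\hat\Delta(m)\big).$$
Taking $m$ optimal for $f$ shows that $0\le\Delta_f(\hat m)\le W/4$. Both inequalities in (2) follow.

Now let $m,m'$ attain $I_j$, and put $A=\hat\Delta(m)+\hat\Delta(m')\ge0$. Then
$$\Lambda\rho_{j,n_j}(m_j,m_j')\ge8K\hat\rho_{j,n_j}(m_j,m_j')=2(W+A).$$
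By (2), $\Delta_f(m)+\Delta_f(m')\le\frac54A+W$. Substituting both bounds in (1) gives $J_j^\Lambda(f,n_j)\ge W$. ∎

**Lemma 4** (A good allocation stays reachable). *On $\mathcal E$, RVI satisfies $\Delta_f(N)\le8\Gamma_\Lambda(f)$.*

*Proof.* Let $\gamma=\Gamma_\Lambda(f)$, and fix an allocation $m^\circ$ that attains it. Call a round *early* if $W_*>2\gamma$ after step 3, and *late* otherwise. Since $W_*$ never increases, all early rounds come first. Note that (2) also holds for the stored pair $(\hat\Delta_*,W_*)$.

Consider an early round with $n\le m^\circ$. By Lemma 3,
$$J_j^\Lambda(f,n_j)\ge W\ge W_*>\gamma\ge J_j^\Lambda(f,m_j^\circ).$$
Since $J_j^\Lambda$ is nonincreasing in the count, $n_j<m_j^\circ$. Hence $n+e_j\le m^\circ$. Also, by (2),
$$\hat\Delta_*(m^\circ)\le\tfrac43\gamma+\tfrac13W_*\le W_*,$$
so the algorithm plays $j$. By induction, it never commits in an early round, and $m^\circ$ remains reachable throughout these rounds.

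If the algorithm plays $j$ in a late round, step 4 and (2) give an allocation $m\ge n+e_j$ with $\Delta_f(m)\le\frac74W_*\le\frac72\gamma$. So, until commitment, some reachable allocation always has $\Delta_f\le\frac72\gamma$. If the algorithm never commits, the last such allocation is $N$.

If it commits, the round is late, and $N$ minimizes $\hat\Delta_*$ among reachable allocations. Applying (2) twice,
$$\hat\Delta_*(N)\le\tfrac43\cdot\tfrac72\gamma+\tfrac23\gamma=\tfrac{16}3\gamma,\qquad \Delta_f(N)\le\tfrac54\cdot\tfrac{16}3\gamma+\gamma\le8\gamma.\qquad∎$$

Since $\Delta_f\le T$, the complement of $\mathcal E$ contributes at most 1 to the expected regret. Lemma 1 gives $\Gamma_\Lambda(f)\le\Lambda^\kappa\Gamma$. This proves the upper bound.

For the lower bound, put $\lambda_0=1/(8q)$ and note that $q>3$.

**Lemma 5** (Change of measure). *Let $P$ and $Q$ be products of Bernoulli laws with parameters $p_s\in(0,1)$ and $p_s+\delta_s$. Suppose that*
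$$|\delta_s|\le4\lambda_0\min(p_s,1-p_s),\qquad \sum_s\frac{\delta_s^2}{p_s(1-p_s)}\le6\lambda_0^2.$$
*Then $Z=dQ/dP$ satisfies $P(Z<1/e)\le1/(8K)$.*

*Proof.* Write $Z=\prod_s(1+X_s)$. Under $P$ the $X_s$ are independent and centred, with $|X_s|\le1/(2q)$ and $EX_s^2=\delta_s^2/(p_s(1-p_s))$. For $|x|\le1/(2q)$ we have $(1+x)^{-q-2}\le e$, so Taylor's formula gives
$$(1+x)^{-q}\le1-qx+2q^2x^2.$$
Hence $EZ^{-q}\le\exp(12q^2\lambda_0^2)\le2$. By Markov's inequality, $P(Z<1/e)\le2e^{-q}=1/(8K)$. ∎

**Lemma 6.** *Suppose a policy has expected regret at most $R$ on all Bernoulli instances. Suppose that $\mu_i\le\frac14$ for all $i$ in model A, or that $f_i\in\frac12+\frac12\mathcal G_i$ for all $i$ in model B. Then $\Gamma_{\lambda_0}(f)\le1+23KR$.*

*Proof.* Fix $C>1+22KR$ and an arm $i$. We show that the event $A_i=\{J_i^{\lambda_0}(f,N_i)>C\}$ has probability at most $1/(2K)$ under $f$.

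We may assume that $J_i^{\lambda_0}(f,n)>C$ for some $n\le T$. Take the largest such $n$, so that $A_i=\{N_i\le n\}$. Let $h$ attain $J_i^{\lambda_0}(f,n)$, and put $f^\pm=f\pm\lambda_0he_i$. For every allocation $m$,
$$\Delta_{f^+}(m)+\Delta_{f^-}(m)=J_i^{\lambda_0}(f,n)+2\Delta_f(m)>C.\tag{3}$$
Let $Z^\pm$ denote the likelihood ratios of $r_i(1),\dots,r_i(n)$ under $f^\pm$ relative to $f$. There are three cases.

- *Model B.* The curves $f^\pm$ are instances. Lemma 5 applies because $f_i(s)\in[\frac14,\frac34]$ and $\sum_{s\le n}h(s)^2\le1$.
- *Model A with $\mu_i(n+1)\ge1$.* Here $|h|\le2\sqrt{\mu_i/(n+1)}\le2\mu_i$. Again $f^\pm$ are instances, and Lemma 5 applies.
- *Model A with $\mu_i(n+1)<1$.* We may take $0\le h\le2/(n+1)$. On every outcome that is possible under $f$, we have $Z^+\ge(1-\frac43\lambda_0h)^n\ge1/e$. If $m_i\le n$, then $\Delta_{f^-}(m)\le\Delta_f(m)+\lambda_0hn\le\Delta_f(m)+1$. We therefore replace $f^-$ by $f$, so that $Z^-=1$, at a loss of 1 in (3).

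In all cases $\Delta_{f^+}(N)+\Delta_{f^-}(N)>C-1$ on $A_i$. Both likelihood ratios are at least $1/e$ outside an event of probability at most $1/(4K)$. The variables $\mathbf 1_{A_i}\Delta_{f^\pm}(N)$ do not depend on $r_i(s)$ for $s>n$. Therefore
$$2R\ge E_f\Big[\mathbf 1_{A_i}\big(Z^+\Delta_{f^+}(N)+Z^-\Delta_{f^-}(N)\big)\Big]\ge\frac{C-1}e\Big(P_f(A_i)-\frac1{4K}\Big).$$
Since $8e<22$, this gives $P_f(A_i)\le1/(2K)$.

With probability at least $\frac12$, none of the $A_i$ occurs. As $E_f\Delta_f(N)\le R$, some outcome in this event has $\Delta_f(N)\le2R$. Its allocation shows that $\Gamma_{\lambda_0}(f)\le C+2R$. Let $C$ decrease to $1+22KR$. ∎

Apply Lemma 1 with $L=8q$, and then Lemma 6 to $f^{(L)}$. This gives $\Gamma_1(f)\le(8q)^\kappa(1+23KR)$ for every instance $f$, which completes the proof of Theorem 1. ∎

### C. Learnability without Symmetry

Now let $D_i\equiv1$ and $f_i\in\mathcal F_i$. Here $\mathcal F_i\subset[0,1]^T$ is any known compact convex set that contains all constant curves with values in $[0,1]$.

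For a count vector $n$ with $|n|<T$, let $P_nf$ list the means $f_i(s)$ with $s\le n_i$. Put
$$\Delta_f^i(n)=\min\{\Delta_f(m):m_i>n_i\}.$$
This is the regret that becomes unavoidable once arm $i$ is played more than $n_i$ times.

**Definition 4.** The *deadlock cost* $\Omega$ is the supremum of $\min_i\Delta^i_{f^i}(n)$ over all such $n$ and all instances $f^1,\dots,f^K$ with $\|P_n(f^i-f^j)\|_2\le1$ for all $i,j$.

**Theorem 2.** *For an absolute constant $c$,*
$$\frac{\Omega}{32Kq}\ \le\ R^*\ \le\ cK^2(\Omega+2)^{1/4}T^{3/4}.$$
*In particular, for fixed $K$ and any sequence of such classes indexed by $T$, we have $R^*=o(T)$ if and only if $\Omega=o(T)$.*

### D. Proof of Theorem 2

*Lower bound.* Take $n$ and $f^1,\dots,f^K$ as in Definition 4. Consider the Bernoulli instances $g^i=\frac12+\lambda_0(f^i-\frac12)$, for which $\Delta_{g^i}=\lambda_0\Delta_{f^i}$.

Let $A_i$ be the event that $i$ is the first arm to exceed its count in $n$. These events partition the sample space, and they depend on the rewards only through the entries listed by $P_n$. Some $A_i$ has probability at least $1/K$ under $g^1$. By Lemma 5, it has probability at least $7/(8eK)\ge1/(4K)$ under $g^i$. The regret on $g^i$ is thus at least $\lambda_0\Delta^i_{f^i}(n)/(4K)$.

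*The policy.* Let $B=\lceil\Omega\rceil+1$ and $w=B/T$. We may assume $w\le\frac12$, since otherwise the upper bound is trivial. Put
$$M=2/w,\qquad L=K\sqrt{\log M},\qquad k=\lceil w^{-1/3}\rceil,\qquad \xi=k^{-2}.$$
Draw $t_1,\dots,t_K$ independently and uniformly from $\{\xi,2\xi,\dots,k\xi\}$. Write $f+t$ for the curves $f_i+t_i$. The policy plays in blocks of length $B$, with the last block cut off at the horizon.

Let $\mathcal N$ be the set of allocations whose first $K-1$ coordinates are multiples of $B$. For a state $n$, an arm $i$ and $m\in\mathcal N$, define the compact convex set
$$U_{i,m}=\big\{P_ng:\ g\text{ an instance},\ v_{g+t}(m)\ge v_{g+t}(m')+2LB\text{ whenever }m_i'>n_i\big\}.$$
Declare the pair $(i,m)$ *rejected* if this set is empty.

Consider any $m^1,\dots,m^K\in\mathcal N$ for which all the $U_{i,m^i}$ are nonempty. Their closed $L$-neighbourhoods have no common point. Indeed, a common point would give instances $g^i$ such that the instances $(g^i+t)/(2L)$ form a deadlock of cost at least $B>\Omega$.

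Separating the product of these neighbourhoods from the diagonal gives vectors $u_i$ with
$$\sum_iu_i=0,\qquad \sum_i\Big(\max_{x\in U_{i,m^i}}\langle u_i,x\rangle+L\|u_i\|_2\Big)<0.$$
Let $y$ be the vector of observations. Reject $(i,m^i)$ if $\langle u_i,y\rangle$ exceeds the $i$-th term of the second sum. This happens for at least one $i$.

Every tuple therefore contains a rejected pair. It follows that some arm has all its pairs rejected, and the policy plays that arm for the next block.

*Its regret.* Given $t$, there are at most $KM^{K^2}$ tests over all states, and they are fixed before the rewards are seen. By Fact 1, the probability that any of them rejects a set containing the true $P_nf$ is at most $KM^{K^2}e^{-2L^2}\le w$. Assume that this does not happen.

Let $m^*$ be optimal for $f+t$. Some $m\in\mathcal N$ has $\Delta_{f+t}(m)\le2KB$. If arm $i$ is played, then $(i,m)$ was rejected at the start of its last block. Hence there is an allocation $m'$ with
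$$m_i'\ge N_i-B,\qquad \Delta_{f+t}(m')\le2LB+2KB\le4LB.$$
Put
$$Q_i=V(f+t+\xi e_i)+V(f+t-\xi e_i)-2V(f+t)\ge0.$$
Evaluating the first two maxima at $m'$ and $m^*$ gives $\xi(m_i'-m_i^*)\le4LB+Q_i$. Summed over the $k$ values of $t_i$, the second differences $Q_i$ telescope to at most $\xi T$. Thus $EQ_i\le\xi T/k$.

Moving one play between arms changes $v_f$ by at most 1, and $\Delta_f(m^*)\le T/k$. So $\Delta_f(N)\le T/k+\sum_i(N_i-m_i^*)_+$, and
$$E\Delta_f(N)\le wT+\frac Tk+K\Big(B+4LBk^2+\frac Tk\Big)=O\Big(K^2Tw^{1/3}\sqrt{\log(2/w)}\Big).$$
This is $O(K^2Tw^{1/4})$, and $w\le(\Omega+2)/T$. ∎

## IV. APPLICATION TO PARTICULAR REWARD FUNCTIONS

The simulations of [1] use decreasing, sigmoid and Gaussian trends. We compute the optimal rates for these shapes when they unfold on the scale of the horizon. In this section $K$ is fixed and $T$ is large. Implied constants depend only on $K$ and on the trend or degree.

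### A. Analytic Trends

Let $D_i(s)=d(s/T)$, where $d$ is analytic on a neighbourhood of $[0,1]$ and $0<d\le1$ on $[0,1]$. Put $\Phi(x)=\int_0^xd$.

Suppose two arms have means $(1,\tau)$ with $\tau\in[0,1]$, and the second receives a share $x$ of the plays. The normalized gain is $\Phi(1-x)+\tau\Phi(x)$. Let $\delta_\tau(x)$ be its gap to the maximum over $x\in[0,1]$, and let $X_\tau$ be the zero set of $\delta_\tau$. Define
$$\tau_0=\max\{\tau\in[0,1]:0\in X_\tau\}.$$
Let $p\in\{1,2,\dots,\infty\}$ be the order of the zero of $\delta_{\tau_0}$ at 0.

**Theorem 3.** *For each $K$ there is a rational $\alpha_K$ with $\Gamma\asymp T^{\alpha_K}$, and hence $T^{\alpha_K}\lesssim R^*\lesssim T^{\alpha_K}\log^2T$. It satisfies $\frac13\le\alpha_2\le\alpha_K\le\frac23$, and $\alpha_K=\frac13$ if $d'<0$ on $[0,1]$. For two arms:*

1. *If $X_{\tau_0}\ne\{0\}$, then $\alpha_2=\frac{p+1}{2p+1}$, read as $\frac12$ when $p=\infty$.*
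2. *If $X_{\tau_0}=\{0\}$ and some $X_\tau$ has more than one point, then $\alpha_2=\frac12$.*
3. *If every $X_\tau$ is a single point, then $\alpha_2=\frac j{2j+1}$ with $j=\max(p-1,\frac k2-1)\ge1$. Here $k$ is the largest order of a zero of $\delta_\tau$ for $\tau_0<\tau\le1$, and it is even.*

*All these values occur.*

In case 1 the weaker arm enters the optimal allocation with a jump. In case 2 it enters continuously, and the optimum jumps later. In case 3 the optimum never jumps.

*Proof.* **Continuous form.** In (1) and in the definition of $\Gamma_1$, replace allocations by $Tx$ with $x$ in the simplex, and replace $\sum_{s\le a}D_i(s)$ by $T\Phi(a/T)$. Call the result $\tilde\Gamma(\mu)$.

This changes $\Gamma_1(\mu)$ by $O(1)$, uniformly in $\mu$. The Riemann sums have error $O(1)$, and so does rounding in the inner maxima. In the outer minimum, round every coordinate up except the largest, for which $\sigma$ changes by $O(T^{-3/2})$.

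Put $S=T\max_i\mu_i$. If $S=O(1)$, the uniform allocation gives $\tilde\Gamma(\mu)=O(1)$, so assume $S$ is large. Let $\nu=\mu/\max_i\mu_i$, and let $\delta(x)$ be the gap of $\sum_i\nu_i\Phi(x_i)$ to its maximum. Define
$$\omega_i(\eta)=\max_{y,y'}\big[\eta|y_i-y_i'|-\delta(y)-\delta(y')\big].$$
From the formula for $\sigma$ and the bounds $\min d\le\Phi'\le1$, we obtain
$$\tilde\Gamma(\mu)\le S\Big[\delta(x)+\max_i\omega_i\big(2/\sqrt{Sx_i}\big)\Big]\quad\text{if all }Sx_i\ge1,\tag{4}$$
$$\tilde\Gamma(\nu)\ge T\min_x\Big[\delta(x)+\max_i\omega_i\Big(\min d\cdot\sqrt{\nu_i/(Tx_i+1)}\Big)\Big].\tag{5}$$

**Two arms: preliminaries.** Take $\nu=(1,\tau)$ and write $\omega_\tau=\omega_1=\omega_2$. We use three elementary bounds.

- Always $\omega_\tau(\eta)\le\eta$. If $\delta_\tau$ has two zeros, then $\omega_\tau(\eta)\gtrsim\eta$.
- If $\delta_\tau(y)\gtrsim|y-x^*|^a$ on $[0,1]$ with $a\ge2$, then $\omega_\tau(\eta)\lesssim\eta^{a/(a-1)}$.
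- If $\delta_\tau$ has a zero of finite order $a\ge2$, then $\omega_\tau(\eta)\gtrsim\eta^{a/(a-1)}$ for $\eta\le1$.

With $\psi(x)=d(1-x)/d(x)$ we have $\delta_\tau'=d\cdot(\psi-\tau)$. In particular $\tau_0>0$. Exchanging the arms shows that $X_\tau$ meets $[0,\frac12]$. Adding two optimality inequalities shows that $\max X_\tau\le\min X_{\tau'}$ when $\tau<\tau'$.

In cases 2 and 3 we have $\tau_0<1$, because $X_1$ is symmetric about $\frac12$. Also $\delta_{\tau_0}(x)\asymp x^p$ on $[0,1]$. Here $p\ge2$, since otherwise 0 would remain optimal slightly beyond $\tau_0$.

Set $x_0=\frac12S^{-1/(2p+1)}$ in case 1, and $x_0=S^{-1/(2p-1)}$ in cases 2 and 3.

**Upper bounds for $\tau\le\tau_0$.** With $\epsilon=\tau_0-\tau$ we have $\delta_\tau=\delta_{\tau_0}+\epsilon\Phi$. Thus $\omega_\tau\le\omega_{\tau_0}$, and $\omega_\tau(\eta)=0$ when $\eta\le\epsilon\min d$. Give the second arm the share
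$$x=\min\Big\{x_0,\ \frac4{S(\epsilon\min d)^2}\Big\}.$$
Then $\epsilon x\lesssim\sqrt{x_0/S}$, so the bracket in (4) is at most a constant times
$$\delta_{\tau_0}(x)+\sqrt{x_0/S}+\omega_{\tau_0}\big(2/\sqrt{Sx_0}\big).$$
The first term is $O(x_0^p)$, or zero if $p=\infty$. The total is $O(S^{-p/(2p+1)})$ in case 1, and $O(S^{-p/(2p-1)})$ in cases 2 and 3.

**Upper bounds for $\tau>\tau_0$.** In case 1, the share $\min X_\tau$ lies in $[\max X_{\tau_0},\frac12]$. Using it makes the bracket $O(S^{-1/2})$.

In cases 2 and 3, $\psi'(x)\asymp x^{p-2}$ on some interval $(0,b]$ with $b\le\frac12$. Choose $\tau_1\in(\tau_0,1)$ close enough to $\tau_0$ that $\delta_\tau$ is uniformly bounded away from zero on $[b,1]$ for $\tau_0<\tau\le\tau_1$. For these $\tau$, the optimum is the unique $x^*\in(0,b)$ with $\psi(x^*)=\tau$.

Integrating twice gives $\delta_\tau(y)\gtrsim|y-x^*|^p$, uniformly in $\tau$. If $x^*\le x_0$, then $\delta_\tau(x_0)\le\delta_{\tau_0}(x_0)\lesssim x_0^p$. The share $\max(x^*,x_0)$ therefore makes the bracket $O(S^{-p/(2p-1)})$.

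For $\tau\ge\tau_1$, the share $\min X_\tau$ is bounded away from zero and gives $O(S^{-1/2})$. This settles the upper bound in case 2.

In case 3, the unique optimum $x^*(\tau)$ moves continuously from 0 to $\frac12$ as $\tau$ goes from $\tau_0$ to 1, and $\psi(x^*(\tau))=\tau$. Together with $\psi(1-x)=1/\psi(x)$, this shows that $\psi$ is strictly increasing. Its derivative has finitely many zeros, and those in $(0,1)$ have order at most $k-2$. Integrating twice gives $\delta_\tau(y)\gtrsim|y-x^*|^k$, uniformly for $\tau\ge\tau_1$. The share $x^*$ then makes the bracket $O(S^{-k/(2k-2)})$.

Multiplying each bracket by $S$ and using $S\le T$ gives the stated upper bounds.

**Lower bounds.** We use (5), so now $S=T$. In case 2, and in case 1 with $p=\infty$, some $\delta_\tau$ with $\tau\ge\tau_0$ has two zeros. The bracket is then $\gtrsim T^{-1/2}$.

In case 3, a zero of order $k$ makes the bracket $\gtrsim T^{-k/(2k-2)}$. At $\tau=\tau_0$ the bracket is $\gtrsim x^p+(Tx+1)^{-p/(2p-2)}\gtrsim T^{-p/(2p-1)}$.

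In case 1 with $p$ finite, fix $x_1>0$ in $X_{\tau_0}$. Take $\tau=\tau_0-\epsilon$ with $\epsilon=c_0x_0^p$, where $c_0>0$ is a small constant. If $x\ge x_0$, then
$$\delta_\tau(x)=\delta_{\tau_0}(x)+\epsilon\Phi(x)\gtrsim x_0^p,$$
by the first term near 0 and by the second term elsewhere. If $x<x_0$, the second arm's argument $\eta$ in (5) satisfies $\eta\gtrsim(Tx_0)^{-1/2}\asymp x_0^p$. For small $c_0$ this gives $\omega_\tau(\eta)\ge\eta x_1-\epsilon\gtrsim x_0^p$. Hence $\Gamma\gtrsim Tx_0^p\asymp T^{(p+1)/(2p+1)}$.

**All values occur.** If $u(1-x)=-u(x)$ and $d$ is proportional to $e^{-u/2}$, then $\psi=e^u$. The choice $u=(x-\frac12)^{2j+1}$ gives case 3 with any $j\ge1$. The choice $u=(1-2x)(x(1-x))^{p-1}$ gives case 1 with any finite $p$. The choice $u=0$ gives the exponent $\frac12$.

**General $K$.** The function $T\mapsto\sup_\mu\tilde\Gamma(\mu)$ is first-order definable in the real field with restricted analytic functions. By [20], every such function is eventually zero or asymptotic to $cT^\alpha$, with $c\ne0$ and $\alpha$ rational.

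A player with two arms can run a $K$-armed policy by simulating $K-2$ arms of mean zero and spending the unused plays at the end. So $R^*$ is at least its value for two arms. By Theorem 1, $\alpha_K$ exists and $\alpha_K\ge\alpha_2$.

Raise every coordinate of an optimal $x^*$ to at least $S^{-1/3}$, at the expense of the largest coordinate. The bracket in (4) is then $O(S^{-1/3})$, so $\alpha_K\le\frac23$.

Finally, suppose $d'<0$. The optimality conditions give $\nu_id(x_i^*)=\pi-\epsilon_i$, with $\min d\le\pi\le1$, $\epsilon_i\ge0$ and $\epsilon_ix_i^*=0$. Since $\nu_i+\epsilon_i\ge\min d$, Taylor's formula gives $\delta(x)\ge\sum_i\epsilon_ix_i$ and
$$\delta(x)\asymp\sum_i\big[\epsilon_ix_i+(x_i-x_i^*)^2\big].$$
Thus $\omega_i(\eta)\lesssim\eta^2$, and $\omega_i(\eta)=0$ for $\eta\le\epsilon_i$. Raise each $x_i^*$ to at least $\min\{S^{-1/3},4/(S\epsilon_i^2)\}$, again at the expense of the largest coordinate. The bracket in (4) is $O(S^{-2/3})$, so $\alpha_K=\frac13$. ∎

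The three shapes of [1] now follow by inspecting $\psi$. For an increasing sigmoid, $\psi>1$ on $[0,\frac12)$, which gives case 1 with $p=1$. For the Gaussian trend $d(x)=e^{-a(x-c)^2}$ with $a>0$, we have $\psi(x)=e^{a(1-2c)(2x-1)}$.

| Trend | Arms | Minimax regret |
|---|---|---|
| Forgetting curve $e^{-ax}$ | any fixed $K$ | $\tilde\Theta(T^{1/3})$ |
| Increasing sigmoid | any fixed $K$ | $\tilde\Theta(T^{2/3})$ |
| Gaussian, $c<\frac12$ | 2 | $\tilde\Theta(T^{1/3})$ |
| Gaussian, $c=\frac12$ | 2 | $\tilde\Theta(T^{1/2})$ |
| Gaussian, $c>\frac12$ | any fixed $K$ | $\tilde\Theta(T^{2/3})$ |

### B. Polynomial Reward Curves

**Corollary 1.** *Suppose each $f_i$ is an unknown polynomial of degree at most $k\ge1$, with values in $[0,1]$ on $\{1,\dots,T\}$, and $D_i\equiv1$. Then $R^*=\tilde\Theta(T^{(2k+2)/(2k+3)})$.*

For $k=1$ this is the exponent $\frac45$ of [7], where the sharp dependence on $K$ is also obtained.

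*Proof.* The class is of type B. Let $n\ge k+1$. On polynomials of degree at most $k$, the root mean square over $\{1/n,\dots,1\}$ is equivalent to the coefficient norm, uniformly in $n$. Hence $\sum_{s\le n}h(s)^2\le1$ implies $|h|\lesssim T^kn^{-k-1/2}$ on $[1,T]$. For $n\le T/K$, raising every coordinate of an optimal allocation to at least $n$ gives
$$\Gamma\lesssim n+T^{k+1}n^{-k-1/2}.$$

Conversely, let $f_i(s)=\frac12+\frac s{2T}$ for all $i$. Given an allocation $m$, let $n=m_i$ be its smallest coordinate. Then
$$\Delta_f(m)=\sum_j\frac{m_j(T-m_j)}{4T}\ge\frac n8.$$
Both $0$ and $T$ are optimal counts for arm $i$. Using $h(s)=\frac12\min\{1,T^kn^{-k-1/2}\}(s/T)^k$ in (1) gives
$$J_i^1(f,n)\gtrsim\min\{T,\ T^{k+1}n^{-k-1/2}\}.$$
Both bounds balance at $n\asymp T^{(2k+2)/(2k+3)}$, and Theorem 1 applies. ∎

## V. CONCLUSION

For every known trend and every symmetric convex class of curves, the minimax regret is governed by a static trade-off between the cost of an allocation and the information it leaves uncollected. RVI attains this trade-off online with no monotonicity assumption. For general convex classes containing the constants, learnability is decided by the cost of deadlocks.

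Two questions remain open. Our bounds leave a polynomial gap in $K$, and without symmetry Theorem 2 does not determine the exponent of $T$.

## REFERENCES

[1] D. Bouneffouf and R. Féraud, "Multi-armed bandit problem with known trend," arXiv:1508.07091, 2015.

[2] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," in *IJCAI*, 2016.

[3] N. Levine, K. Crammer, and S. Mannor, "Rotting bandits," in *NeurIPS*, 2017.

[4] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko, "Rotting bandits are no harder than stochastic ones," in *AISTATS*, 2019.

[5] A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli, "Stochastic rising bandits," in *ICML*, 2022.

[6] M. Fiandri, A. M. Metelli, and F. Trovò, "Rising rested bandits: Lower bounds and efficient algorithms," arXiv:2411.14446, 2024.

[7] O. Amichay and Y. Mansour, "Rising rested MAB with linear drift," arXiv:2501.04403, 2025.

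[8] D. Lindner, H. Heidari, and A. Krause, "Addressing the long-term impact of ML decisions via policy regret," arXiv:2106.01325, 2021.

[9] Q. Berthet and V. Perchet, "Fast rates for bandit optimization with upper-confidence Frank-Wolfe," in *NeurIPS*, 2017.

[10] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[11] P. I. Frazier, W. B. Powell, and S. Dayanik, "A knowledge-gradient policy for sequential information collection," *SIAM J. Control Optim.*, vol. 47, pp. 2410–2439, 2008.

[12] S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen, "Combinatorial pure exploration of multi-armed bandits," in *NeurIPS*, 2014.

[13] L. Cella, C. Gentile, and M. Pontil, "Online model selection: A rested bandit formulation," arXiv:2012.03522, 2020.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, pp. 238–270, 1994.

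[15] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, vol. 9, pp. 1645–1712, 2015.

[16] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, pp. 291–307, 2005.

[17] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, pp. 4–22, 1985.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[20] L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, pp. 189–193, 1986.
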